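\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bff}{\mathbf f}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H_\theta}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{Convergence and robustness guarantees for monotone operator learning from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep equilibrium methods recover an image as the fixed point of an iteration that combines the imaging physics with a learned network. For the monotone operator learning (MOL) algorithm, Pramanik, Zimmerman, and Jacob showed that the fixed point is unique, is reached at a geometric rate, and is robust to measurement errors. We derive all three guarantees from one inequality, obtained by subtracting two updates and taking norms. The main idea is to use the damping factor as a free parameter, since the fixed point does not depend on it. For the residual networks that define MOL, the proof takes a few lines and needs no monotonicity estimate, quadratic expansion, or summation of errors. Its constants are optimal and strictly better than the original ones, and they show that damping is unnecessary. The same inequality also covers monotone operators without residual structure. We correct a misprinted constant and a false converse in the original statements.
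\end{abstract}

\section{Introduction}
\noindent Many imaging systems collect too few measurements to determine the image, and a prior must supply the missing information. Compressed sensing uses convex priors for this purpose \cite{lustig}. Plug and play methods \cite{pnp}, regularization by denoising (RED) \cite{red}, and unrolled networks such as MoDL \cite{modl} use a denoiser instead. Deep equilibrium models \cite{bai,gilton} train the denoiser through the fixed point of the iteration. This saves memory, but it requires a fixed point that is well defined, computable, and stable.

Pramanik, Zimmerman, and Jacob \cite{mol} established these three properties for their monotone operator learning (MOL) algorithm. Their analysis starts from a contractive denoiser and shows that its residual is strongly monotone and Lipschitz. A quadratic expansion converts these two facts back into a contraction estimate. Uniqueness comes from a separate inner product argument. Robustness comes from unrolling the iteration and summing a geometric series, followed by a limit in the damping factor. Shorter arguments are known for individual parts, notably \cite{nair} for convergence and \cite{obmann} for stability.

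Our aim is to obtain all the guarantees at once, without the passage from contraction to monotonicity and back. The contributions are as follows.
\begin{itemize}
\item We show that uniqueness, convergence, and robustness of MOL are three substitutions into one norm inequality (Lemma \ref{lem:step} and Theorem \ref{thm:main}).
\item The resulting constants are optimal. The undamped iteration converges for every contractive denoiser and has the best worst-case rate.
\item The same inequality gives the guarantees for general monotone operators (Proposition \ref{prop:general}), so no generality is lost.
\item We identify the printed assertions of \cite{mol} that cannot hold literally. In particular, monotonicity is not necessary for uniqueness, but it is equivalent to the optimal robustness bound (Proposition \ref{prop:converse}).
\end{itemize}

\section{Background}
An image $\bx\in\mathbb C^M$ is observed through noisy linear measurements $\bb=\bA\bx+\mathbf n$. Given a weight $\lambda>0$ and a learned operator $\cF:\mathbb C^M\to\mathbb C^M$, the reconstruction is a solution of
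\begin{equation}\label{eq:eq}
\lambda\bA^H(\bA\bx-\bb)+\cF(\bx)=\mathbf 0.
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm, $L[\cdot]$ for the Lipschitz constant, and $\mu\ge0$ for the smallest eigenvalue of $\bA^H\bA$. Throughout, $0<m<1$. The operator $\cF$ is \emph{$m$-monotone} if, for all $\bx,\by$,
\begin{equation}\label{eq:mono}
\Re\langle\bx-\by,\cF(\bx)-\cF(\by)\rangle\ge m\|\bx-\by\|^2.
\end{equation}

\subsection{The MOL algorithm}
For a damping factor $\alpha>0$, the MOL update $\bx_{n+1}=\cT_{\alpha,\bb}(\bx_n)$ is defined by
\begin{equation}\label{eq:iter}
(\bI+\alpha\lambda\bA^H\bA)\bx_{n+1}
=\bx_n-\alpha\cF(\bx_n)+\alpha\lambda\bA^H\bb.
\end{equation}
In \cite{mol}, the operator $\cF$ is the residual of a denoising network:
\begin{equation}\label{eq:res}
\cF=\mathcal I-\cH,\qquad L[\cH]\le1-m.
\end{equation}
The choice $\alpha=1$ gives the updates of MoDL and fixed-point RED.

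\subsection{The guarantees to be proved}\label{sec:target}
Set
\begin{equation}\label{eq:r}
r=\sqrt{1-2\alpha m+\alpha^2(2-m)^2},
\end{equation}
so that $r<1$ exactly when $\alpha<\alpha_{\max}=2m/(2-m)^2$. The main result of \cite{mol} has three parts.

\emph{Uniqueness} \cite[Prop.~III.2]{mol}. If $\cF$ is $m$-monotone, then \eqref{eq:eq} has at most one solution $\bx^*=\bx^*(\bb)$.

\emph{Convergence} \cite[Lemma~IV.1, Prop.~IV.2]{mol}. The iterates satisfy
\begin{equation}\label{eq:oldconv}
\|\bx_n-\bx^*\|\le\Big(\frac{r}{1+\alpha\lambda\mu}\Big)^n\|\bx_0-\bx^*\|.
\end{equation}

\emph{Robustness} \cite[Prop.~IV.3]{mol}. Let $\bd=\bb-\bb'$ and $\Delta=\bx^*(\bb)-\bx^*(\bb')$. For $\alpha<\alpha_{\max}$,
\begin{equation}\label{eq:oldrob}
\|\Delta\|\le\frac{\alpha\lambda}{(1+\lambda\mu)(1-r)}\,\|\bA^H\bd\|.
\end{equation}
When $\mu=0$, the constant tends to $\lambda/m$ as $\alpha\to0$.

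The printed statements need four amendments. Section \ref{sec:counter} gives a counterexample in each case.
\begin{enumerate}
\item The denominator in \eqref{eq:oldconv} is printed as $1+\lambda\mu$. The missing $\alpha$ has no effect in the undersampled case $\mu=0$.
\item The convergence statement mentions only monotonicity. The proofs of \eqref{eq:oldconv} and \eqref{eq:oldrob} also use $L[\cF]\le2-m$, which comes from \eqref{eq:res}. We treat both readings: hypothesis \eqref{eq:res}, and the weaker hypothesis that $\cF$ is $m$-monotone with $L[\cF]\le2-m$.
\item The robustness statement speaks of a perturbation of the measurements, while its proof perturbs $\bA^H\bb$. We follow the proof. If $\|\bA\|\le1$, one may replace $\|\bA^H\bd\|$ by $\|\bd\|$.
\item The uniqueness statement is printed as an equivalence, but the converse is false.
\end{enumerate}

\section{Monotone Operator Learning in One Step}

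\subsection{Proposed inequality}
Putting $\bx_{n+1}=\bx_n$ in \eqref{eq:iter} shows that, \emph{for every} $\alpha>0$, the fixed points of $\cT_{\alpha,\bb}$ are exactly the solutions of \eqref{eq:eq}. To study these solutions we may therefore choose any convenient $\alpha$, whatever value the algorithm uses. We combine this freedom with the following comparison of two updates.

\begin{lem}\label{lem:step}
Let $\cF$ be any map and let $\alpha>0$. Given $\bx,\by,\bb,\bb'$, put $\bu=\bx-\by$, $\bff=\cF(\bx)-\cF(\by)$, $\bd=\bb-\bb'$, and $\bu^+=\cT_{\alpha,\bb}(\bx)-\cT_{\alpha,\bb'}(\by)$. Then
\begin{equation}\label{eq:step}
(1+\alpha\lambda\mu)\|\bu^+\|\le\|\bu-\alpha\bff\|+\alpha\lambda\|\bA^H\bd\|.
\end{equation}
\end{lem}

All proofs are in the Appendix. Beyond linear algebra, they use only Banach's theorem: a map of $\mathbb C^M$ into itself with Lipschitz constant below one has exactly one fixed point. It is needed only for existence, which \cite[Prop.~IV.2]{mol} assumes.

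\subsection{Relation to existing proofs}
The factor $r$ is the classical one for a strongly monotone Lipschitz operator. It goes back to Zarantonello \cite{zar} (see \cite[Prop.~26.16]{bc}) and is optimal for that class \cite{srg}.

Under \eqref{eq:res}, the update \eqref{eq:iter} is the RED-PG iteration of Reehorst and Schniter \cite{reehorst}. Nair and Chaudhury \cite[Prop.~2]{nair} observed that it is contractive for $\alpha<1$, because its forward step is a convex combination of the identity and a contraction. We use their observation in quantitative form. Obmann and Haltmeier \cite[Thm.~2.8, Lemma~3.1, Thm.~3.2]{obmann} proved stability in terms of $\|\bd\|$. They deduce monotonicity from \eqref{eq:res} and take an inner product with the difference of two copies of \eqref{eq:eq}. John, Chand, and Jacob \cite{john} obtained analogues of our constants for a different, gradient descent iteration under a local residual hypothesis.

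A one-step perturbation bound also occurs in the proof of \cite[Prop.~IV.3]{mol}, where it is derived from the preceding lemmas and then summed. Evaluating such a bound at the fixed points is a standard device for contractions with a parameter. The description of monotonicity through norms, used in Propositions \ref{prop:general} and \ref{prop:converse}, is due to Kato \cite{kato}.

The ingredients are thus familiar, and the simplification lies in how few are needed. The shortest route we know from the literature has three steps: a contraction estimate, a proof that \eqref{eq:res} implies \eqref{eq:mono}, and an inner product argument for stability. Under \eqref{eq:res} we remove the last two. If the data term is kept in the contraction estimate, its case $\alpha=1$ is already the optimal stability bound. For operators without residual structure we retain Zarantonello's one-line expansion, and the gain there is only that one lemma serves all three guarantees.

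\section{Theoretical Analysis}

\subsection{Uniqueness, convergence, and robustness}
\begin{thm}\label{thm:main}
Assume \eqref{eq:res}, and put $\rho=|1-\alpha|+\alpha(1-m)$. Then \eqref{eq:eq} has exactly one solution $\bx^*=\bx^*(\bb)$ for each $\bb$. For every $\alpha>0$ and every $\bx_0$,
\begin{equation}\label{eq:conv}
\|\bx_n-\bx^*\|\le\Big(\frac{\rho}{1+\alpha\lambda\mu}\Big)^n\|\bx_0-\bx^*\|.
\end{equation}
For every pair of measurements $\bb,\bb'$,
\begin{equation}\label{eq:rob}
\|\Delta\|\le\frac{\lambda}{m+\lambda\mu}\,\|\bA^H\bd\|.
\end{equation}
\end{thm}

These bounds imply those of Section \ref{sec:target}. Indeed, $\rho=1-\alpha m$ for $\alpha\le1$ and $\rho=\alpha(2-m)-1$ for $\alpha\ge1$, so
\[
r^2-\rho^2=4\alpha(1-m)\min(\alpha,1)>0.
\]
Hence \eqref{eq:conv} implies \eqref{eq:oldconv}. Moreover $r>\rho\ge1-\alpha m$, so for $\alpha<\alpha_{\max}$,
\begin{equation}\label{eq:compare}
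\frac{\lambda}{m+\lambda\mu}\le\frac{\lambda}{m(1+\lambda\mu)}
<\frac{\alpha\lambda}{(1+\lambda\mu)(1-r)}.
\end{equation}
Hence \eqref{eq:rob} implies \eqref{eq:oldrob}, with the constant as printed in \cite{mol}. It also gives the limiting constant $\lambda/m$ directly.

\subsection{Role of the damping parameter $\alpha$}
We have $\rho<1$ exactly when $0<\alpha<2/(2-m)$, a range that always contains $\alpha=1$. The factor in \eqref{eq:conv} decreases on $(0,1]$ and increases on $[1,\infty)$. Its minimum is $(1-m)/(1+\lambda\mu)$, attained without damping.

For example, let $m=0.1$ and $\mu=0$. The bound \eqref{eq:oldconv} gives convergence only for $\alpha<\alpha_{\max}\approx0.055$, and its factor is always at least $\sqrt{360/361}>0.998$. The bound \eqref{eq:conv} gives the factor $0.9$ at $\alpha=1$.

In particular, the restriction $L[\cH]<0.24$ that \cite{mol} places on undamped MoDL and RED is not needed; $L[\cH]<1$ suffices. This is consistent with the divergence reported there for $\alpha=1$, since that experiment constrained only an empirical estimate of $L[\cH]$.

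\subsection{General monotone operators}
Without the residual structure, we let $\alpha$ tend to zero in Lemma \ref{lem:step} instead of setting it to one.

\begin{prop}\label{prop:general}
Let $\cF$ be $m$-monotone. Then the difference $\Delta$ of any two solutions of \eqref{eq:eq}, with data $\bb$ and $\bb'$, satisfies \eqref{eq:rob}. In particular, there is at most one solution for each $\bb$, and \eqref{eq:oldrob} holds. If also $L[\cF]\le2-m$, then a solution exists and \eqref{eq:oldconv} holds for every $\alpha>0$.
\end{prop}

This completes the guarantees of Section \ref{sec:target} under both readings. The next result is not needed for them. It replaces the false converse.

\begin{prop}\label{prop:converse}
Fix $\lambda>0$. A map $\cF$ is $m$-monotone if and only if \eqref{eq:rob} holds for all $\bA,\bb,\bb'$ and all corresponding solutions of \eqref{eq:eq}.
\end{prop}

\section{Examples}
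Take $M=1$, $\bA=a\ge0$, and $\cF(x)=\zeta x$ with $\Re\zeta>0$. Then $\mu=a^2$, and
\[
x^*(b)=\frac{\lambda ab}{\zeta+\lambda a^2},\quad
x_{n+1}-x^*=\frac{1-\alpha\zeta}{1+\alpha\lambda a^2}\,(x_n-x^*).
\]

\subsection{Optimality of the constants}
The choices $\zeta=m$ and $\zeta=2-m$ satisfy \eqref{eq:res}. They give equality in \eqref{eq:conv} for $\alpha\le1$ and $\alpha\ge1$, respectively. The first also gives equality in \eqref{eq:rob}.

The choice $\zeta=m+2i\sqrt{1-m}$ has $\Re\zeta=m$, $|\zeta|=2-m$, and $|1-\alpha\zeta|=r$. Thus \eqref{eq:oldconv} is optimal for the larger class in Proposition \ref{prop:general}. No argument that first replaces \eqref{eq:res} by monotonicity and the bound $L[\cF]\le2-m$ can reach the factor $\rho$.

\subsection{Need for the amendments}\label{sec:counter}
Let $m=1/2$, $\lambda=1$, and $\alpha=1/4<\alpha_{\max}=4/9$. The numbering follows Section \ref{sec:target}.
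\begin{enumerate}
\item For $\zeta=1/2$ and $a=1$, each step multiplies the error by $7/10$. The printed factor is $r/(1+\lambda\mu)<1/2$.
\item For $\zeta=12$ and $a=0$, the operator is $m$-monotone, but each step multiplies the error by $-2$.
\item For $\zeta=1/2$, we have $|\Delta|/|\delta|=a/(a^2+1/2)$, whereas the constant in \eqref{eq:oldrob} is $O(a^{-2})$ as $a\to\infty$. So $\|\bA^H\bd\|$ cannot be replaced by $\|\bd\|$ for arbitrary $\bA$.
\item In any dimension, $\cF(\bx)=(-1+i)\bx$ violates \eqref{eq:mono} for every $m\ge0$. Yet $\lambda\bA^H\bA+(-1+i)\bI$ has no real eigenvalue, so \eqref{eq:eq} has exactly one solution for all $\bA$ and $\bb$.
\end{enumerate}

\section{Conclusion}
The uniqueness, convergence, and robustness of MOL follow from one comparison of two updates. Applying the triangle inequality directly to the residual network shortens the proof, gives optimal constants, and removes the need for damping. Varying the damping factor in the same inequality extends the guarantees to general monotone operators. As in \cite{mol}, the hypotheses are global, and the results do not certify a network whose Lipschitz constant has only been estimated from samples.

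\section{Appendix}
We use the notation of Lemma \ref{lem:step} throughout.

\subsection{Proof of Lemma \ref{lem:step}}
\begin{proof}
Subtracting the two updates \eqref{eq:iter} gives
\[
(\bI+\alpha\lambda\bA^H\bA)\bu^+=\bu-\alpha\bff+\alpha\lambda\bA^H\bd.
\]
The matrix on the left is Hermitian with eigenvalues at least $1+\alpha\lambda\mu$. Taking norms gives \eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Since $\bu-\alpha\bff=(1-\alpha)\bu+\alpha(\cH(\bx)-\cH(\by))$, inequality \eqref{eq:step} gives
\[
(1+\alpha\lambda\mu)\|\bu^+\|\le\rho\|\bu\|+\alpha\lambda\|\bA^H\bd\|,
\]
where $\rho=1-m$ if $\alpha=1$. We make three substitutions.
\begin{itemize}
\item Take $\alpha=1$ and $\bd=\mathbf 0$. Then $\cT_{1,\bb}$ is a contraction, so \eqref{eq:eq} has exactly one solution.
\item Take $\bd=\mathbf 0$, $\bx=\bx_n$, and $\by=\bx^*$. Then $\bu^+=\bx_{n+1}-\bx^*$, and \eqref{eq:conv} follows by induction.
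\item Take $\alpha=1$, $\bx=\bx^*(\bb)$, and $\by=\bx^*(\bb')$. Then $\bu^+=\bu=\Delta$, so $(m+\lambda\mu)\|\Delta\|\le\lambda\|\bA^H\bd\|$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Proposition \ref{prop:general}}
\begin{proof}
We use the expansion
\begin{equation}\label{eq:square}
\|\bu-\alpha\bff\|^2=\|\bu\|^2-2\alpha\Re\langle\bu,\bff\rangle+\alpha^2\|\bff\|^2.
\end{equation}
For two solutions, $\bu^+=\bu=\Delta$ for every $\alpha>0$, and we may assume $\Delta\ne\mathbf 0$. Then \eqref{eq:step} reads
\[
\lambda\mu\|\Delta\|-\lambda\|\bA^H\bd\|
\le\frac{\|\Delta-\alpha\bff\|-\|\Delta\|}{\alpha}.
\]
By \eqref{eq:square}, as $\alpha\to0$ the right side tends to $-\Re\langle\Delta,\bff\rangle/\|\Delta\|\le-m\|\Delta\|$. This proves \eqref{eq:rob}. Uniqueness is the case $\bd=\mathbf 0$, and \eqref{eq:oldrob} follows from \eqref{eq:compare}.

If $L[\cF]\le2-m$, then \eqref{eq:square} gives $\|\bu-\alpha\bff\|\le r\|\bu\|$ for all $\bx,\by$. By \eqref{eq:step}, $L[\cT_{\alpha,\bb}]\le r/(1+\alpha\lambda\mu)$. Any $\alpha<\alpha_{\max}$ therefore gives a contraction and hence a solution. This solution is fixed by $\cT_{\alpha,\bb}$ for every $\alpha>0$, which yields \eqref{eq:oldconv}.
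\end{proof}

\subsection{Proof of Proposition \ref{prop:converse}}
\begin{proof}
One direction is Proposition \ref{prop:general}. For the other, fix $\bx,\by$ and take $\bA=t\bI$ with $t>0$. Then $\bx$ and $\by$ solve \eqref{eq:eq} with the data
\[
\bb=t\bx+\frac{\cF(\bx)}{\lambda t},\qquad
\bb'=t\by+\frac{\cF(\by)}{\lambda t}.
\]
With $s=\lambda t^2=\lambda\mu$, the bound \eqref{eq:rob} becomes $(m+s)\|\bu\|\le\|s\bu+\bff\|$. Squaring and cancelling $s^2\|\bu\|^2$ gives
\[
\Re\langle\bu,\bff\rangle\ge m\|\bu\|^2+\frac{m^2\|\bu\|^2-\|\bff\|^2}{2s}.
\]
Letting $s\to\infty$ gives \eqref{eq:mono}.
\end{proof}

\end{document}
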